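# A Short Proof of the Least Element Theorem for Vertical Block Z-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebiefung and Kostreva showed that a vertical block matrix is a Z-matrix exactly when every feasible generalized linear complementarity problem defined by it has a least feasible point which is a solution. We give a short, self-contained proof. Starting at the componentwise infimum of the feasible set, we solve one system of inequalities in one unknown for each block. A single comparison then gives feasibility, minimality and complementarity together. The argument uses no square subproblem, semilattice lemma, compactness or linear programming.

**Key words:** Generalized linear complementarity problem, vertical block Z-matrix, least element

## 1. Introduction

The generalized linear complementarity problem (GLCP) of Cottle and Dantzig [3] pairs each variable with a block of inequalities, where the ordinary problem (LCP) pairs it with one. Consider a real $m\times n$ matrix $N$ whose rows are divided into blocks $N^1,\dots,N^n$, with $m_j\ge 1$ rows in $N^j$. Such an $N$ is a *vertical block matrix* of type $(m_1,\dots,m_n)$. Divide $q\in R^m$ into $q^1,\dots,q^n$ in the same way. The GLCP$(q,N)$ asks for $z\in R^n$ satisfying

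$$Nz+q\ge 0,\qquad z\ge 0, \tag{1}$$

$$z_j\prod_{i=1}^{m_j}(N^jz+q^j)_i=0\qquad (j=1,\dots,n). \tag{2}$$

For square Z-matrices, Chandrasekaran [2] gave an algorithm that solves every feasible LCP. Cottle and Veinott [5] studied polyhedra with least elements, and Tamir [12] characterized Z-matrices by the existence of least feasible points that are complementary. Ebiefung and Kostreva [6, Theorems 1 and 2] extended this characterization to vertical block matrices. Their proof passes to square submatrices. It relies on Tamir's theorem and on an earlier existence theorem of Ebiefung for the GLCP.

Other routes to the existence part are known. The most direct one we know of is the semilattice argument, given for the LCP in [4, Section 3.11], which carries over to blocks. It has four steps:

1. The feasible set is closed under componentwise minima.
2. A positive linear function attains its minimum on that set.
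3. By the first step, the minimizer is the least element.
4. If the least element were not complementary, a small perturbation would give a smaller feasible point.

Mohan and Neogy [9] treat the larger class of hidden Z-matrices, for which complementarity follows from linear programming duality (see [8, Proposition 4.1]). One can also rewrite the problem as a fixed point equation for an isotone map and apply Tarski's theorem [13]. Order-theoretic treatments of related problems appear in [1, 7].

In this paper the four steps are replaced by one. We define two vectors, the first a lower bound for the feasible set and the second complementary if it equals the first, and we show that they coincide. The ingredients are classical. Taking the infimum of all supersolutions and showing that it cannot be improved is the idea of Perron's method [10] and of Tarski's proof [13]. Solving for one variable while the others are frozen is the Jacobi step, studied for off-diagonally antitone maps by Rheinboldt [11]. Our contribution is to combine them so that the Jacobi step is needed at one point only, where it is automatically well defined and yields complementarity directly.

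Section 2 fixes the terminology. Section 3 proves the theorem and records a nonlinear version of its existence part. Section 4 concludes.

## 2. Definitions and Notation

Inequalities between vectors are componentwise, and $x>0$ means that every component is positive. The $k$th unit vector of $R^n$ is $e_k$. We write $x[j,t]$ for the vector obtained from $x$ by replacing its $j$th component with $t$.

DEFINITION 1. A vertical block matrix $N$ is a *Z-matrix* if $N^je_k\le 0$ whenever $j\ne k$.

This agrees with the definition in [6], which requires nonpositive off-diagonal entries in every square matrix whose $j$th row is taken from $N^j$ for each $j$. Indeed, every row of $N^j$ is the $j$th row of some such matrix.

DEFINITION 2. The *feasible set* $T_q$ consists of the vectors satisfying (1). Its *least element*, if there is one, is the vector $\bar z\in T_q$ with $\bar z\le z$ for all $z\in T_q$.

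DEFINITION 3. Let $B_j$ denote the system

$$z_j\ge 0,\qquad N^jz+q^j\ge 0.$$

We call $B_j$ *tight* at $z$ if at least one of its $m_j+1$ inequalities is an equality there.

Thus (1) says that $z$ satisfies every $B_j$, and (2) says that every $B_j$ is tight at $z$.

We use one fact about a single real unknown $t$. *If a finite system $\alpha_it+\beta_i\ge0$ includes the inequality $t\ge 0$ and has a solution, then it has a smallest solution, at which one of the inequalities is an equality.* This solution is the largest of the numbers $-\beta_i/\alpha_i$ with $\alpha_i>0$. That number is the smallest one satisfying the inequalities with $\alpha_i>0$. It satisfies the others because it lies below a solution.

## 3. Matrix Properties

We first show that, for a Z-matrix, feasibility gives a solution which is the least element.

THEOREM 1. *Let $N$ be a vertical block Z-matrix and suppose $T_q\neq\emptyset$. Then $T_q$ has a least element, and this element solves the GLCP$(q,N)$.*

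*Proof.* Since $N^je_k\le0$ for $k\ne j$, lowering components other than the $j$th preserves $B_j$:

$$x \text{ satisfies } B_j,\quad y\le x,\quad y_j=x_j\quad\Longrightarrow\quad y \text{ satisfies } B_j. \tag{3}$$

Define $a\ge0$ by $a_j=\inf\{z_j: z\in T_q\}$. For every $z\in T_q$ and every $j$, the vector $a[j,z_j]$ satisfies $B_j$, by (3) with $x=z$. Hence there is a smallest number $b_j$ such that $a[j,b_j]$ satisfies $B_j$, and $B_j$ is tight at $a[j,b_j]$. Moreover, $b_j\le z_j$ for all $z\in T_q$, so $b=(b_1,\dots,b_n)\le a$.

By (3) with $x=a[j,b_j]$, the vector $b$ satisfies $B_j$ for every $j$. So $b\in T_q$, which forces $b=a$. Therefore $a$ is the least element of $T_q$, and every $B_j$ is tight at $a[j,b_j]=a$. $\square$

The next result is the full characterization [6, Theorem 2]. For the converse we use the test vector of [6], with its $k$th block changed so that the sign condition can be read off directly.

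THEOREM 2. *For a vertical block matrix $N$ of type $(m_1,\dots,m_n)$, the following statements are equivalent.*

*(a) $N$ is a Z-matrix.*

*(b) For every $q\in R^m$ with $T_q\ne\emptyset$, the set $T_q$ has a least element, and this element satisfies (2).*

*Proof.* (a)$\Rightarrow$(b) is Theorem 1.

(b)$\Rightarrow$(a): Fix $k$. Put $q^j=-N^je_k$ for $j\ne k$, and choose $q^k$ so large that $tN^ke_k+q^k>0$ for all $t\in[0,1]$. Then $e_k\in T_q$, so the least element is $te_k$ for some $t\in[0,1]$. By the choice of $q^k$, the $k$th equation of (2) gives $t=0$. Thus $0\in T_q$, that is, $q\ge0$. Hence $N^je_k\le0$ for all $j\ne k$. $\square$

REMARKS: The converse used only the existence of a solution below $e_k$. So (a) and (b) are also equivalent to the following condition: for every $q$ and every $z\in T_q$, the GLCP$(q,N)$ has a solution $\bar z\le z$.

In Theorem 1, the least element is the unique minimizer of $c^Tz$ over $T_q$ for any $c>0$. The problem can therefore be solved by one linear program, as observed in [6]. Here the existence of that minimizer is a consequence of the proof and not an input to it.

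The proof of Theorem 1 never uses that $T_q$ is closed or convex. It therefore also gives the following block form of the least element theorem for Z-functions [12], in which joint continuity is not needed.

THEOREM 3. *For $j=1,\dots,n$ and $i=1,\dots,m_j$, let $f^j_i:R^n_+\to R$ be continuous in $z_j$ when the other variables are fixed, and nonincreasing in each $z_k$ with $k\ne j$. If*

$$T=\{z\ge0: f^j_i(z)\ge0\text{ for all } i,j\}$$

*is nonempty, then it has a least element $\bar z$, and $\bar z_j\prod_{i=1}^{m_j} f^j_i(\bar z)=0$ for every $j$.*

*Proof.* Let $B_j$ now be the system $z_j\ge0$, $f^j_i(z)\ge0$ $(i=1,\dots,m_j)$. Then (3) holds for nonnegative $x$ and $y$. Define $a$ as before, with $T$ in place of $T_q$.

The set of $t\ge0$ for which $a[j,t]$ satisfies $B_j$ contains $z_j$ for every $z\in T$, by (3). It is closed, by continuity in $t$, so it has a smallest member $b_j$. The system $B_j$ is tight at $a[j,b_j]$, since otherwise a slightly smaller $t$ would also belong to the set. Again $b\le a$, and the last paragraph of the proof of Theorem 1 applies unchanged. $\square$

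Under these hypotheses $T$ need not be closed. Take $n=2$, $m_1=m_2=1$, $f^2_1=0$ and $f^1_1(z)=z_1-h(z_2)$, where $h(s)=0$ for $s<1$ and $h(s)=1$ for $s\ge1$. Then $T$ contains $(0,s)$ for $0\le s<1$ but does not contain $(0,1)$.

## 4. Conclusions

The least element characterization of vertical block Z-matrices has been proved in full, for arbitrary block sizes and with no condition on the entries $N^je_j$. The existence part needs only the sign property (3), the infimum of a set of real numbers, and linear inequalities in one unknown. The converse needs one test vector for each column. The further results of [6] on M-, Q- and sufficient matrices are not treated here.
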